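# Strongly Mixing Linear Processes Whose Finite-Variance Innovations Have an Atom Are ARMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which linear processes remain strongly mixing when their innovations have no density. The innovations are independent and identically distributed with finite, nonzero variance. The filter is an arbitrary square-summable sequence, not necessarily causal or invertible. First, if the innovation law has an atom, however light, then strong mixing forces the process to be an ARMA process. The same holds when the law charges a porous set, such as the Cantor set. Second, if the law is purely atomic, then either the process is a finite moving average or all its strong mixing coefficients equal $1/4$. Third, if the law has both an atom and an absolutely continuous part, then the strongly mixing linear processes are exactly the ARMA processes. As applications, we treat curve-valued processes driven by scalar innovations, and we construct a non-mixing linear process that satisfies the conditional small ball assumptions of kernel regression for ergodic data.

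**Keywords:** strong mixing; ergodic process; linear process; ARMA model; discrete innovations; Hankel matrix

**MSC:** 60G10; 60G25; 62M10

## 1. Introduction

Strong mixing [1,2] is a standard dependence assumption in nonparametric statistics. Since some simple time series do not have this property, Refs. [3,4] study functional kernel and local linear regression for ergodic data. Remark 2 of [4] supports this choice with examples of two kinds. One is a long-memory filter of infinite order applied to Gaussian noise [5]. The other is a first-order autoregression driven by discrete noise, as in Andrews [6]. Remark 3 of [4] asks about extensions to ARMA models. Crossing the two kinds of examples leads to a different question: *among all filters, of finite or infinite order, which ones turn a noise without a density into a strongly mixing process?*

For Gaussian noise, the mixing filters are characterized by the theorems of Kolmogorov and Rozanov [7] and Helson and Sarason [8]. For other noises, Refs. [9–12] give sufficient conditions that combine decay of the coefficients with regularity of an innovation density. The recent result [13], which derives mixing from physical dependence, also needs a regularity condition. Mixing of ARMA processes under absolute continuity assumptions is established in [12,14,15]. In the negative direction, Ref. [6] treats first-order autoregressions with Bernoulli innovations and coefficient in $(0,1/2]$. We know of no earlier description of all the mixing filters for a non-Gaussian law with finite variance.

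We obtain such a description for every purely atomic law, and for every law with both an atom and an absolutely continuous part, assuming finite variance. The answer is algebraic, and no rate of decay can replace it. For instance, $\sum_{j\ge0}\varepsilon_{t-j}/j!$ is strongly mixing for Gaussian shocks. It stops being so when each shock is independently set to zero with an arbitrarily small positive probability, while every ARMA process remains mixing.

The main step is to show that, for a mixing process whose innovations have an atom, each innovation is a measurable function of a half-line of observations. That nonlinear methods can extract more from a non-Gaussian moving average than linear ones is a classical theme [16,17]. We also use the angle between past and future, as in [8], and Kronecker's link between rational functions and Hankel matrices of finite rank.

Section 2 introduces the model, and Section 3 states the results. Section 4 contains examples, and Section 5 lists what remains open. The proofs are in Appendix A, and the classical results they use are stated in Appendix B.

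## 2. The Linear Model and Its Mixing Coefficients

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent real random variables with common law $\nu$. We consider

$$X_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j},\qquad a(z)=\sum_{j\in\mathbb Z}a_jz^j\quad(|z|=1).$$

As a stationary function of an i.i.d. sequence, $X$ is ergodic. Let $\mathcal A_t=\sigma(X_s:s\le t)$ and $\mathcal B_t=\sigma(X_s:s\ge t)$, both completed, and put

$$\alpha(n)=\sup_{A\in\mathcal A_0,\ A'\in\mathcal B_n}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\frac14,\qquad n\ge1 .$$

The process is *strongly mixing* if $\alpha(n)\to0$. Let $\beta(n)\ge\alpha(n)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws. The process is *absolutely regular* if $\beta(n)\to0$.

**Definition 1.** *The filter is rational, and $X$ is an ARMA process, if there is a nonzero real polynomial $\Phi$ such that $\Phi(z)a(z)$ has finitely many nonzero Fourier coefficients.*

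Equivalently, $\Phi(B)X$ is a finite moving average of the innovations, where $B$ is the backshift operator. Noncausal and noninvertible models are included.

## 3. Main Results

### 3.1. Assumptions and Notations

For $s>0$, define

$$\Delta(s)=\sup\big|\mathbb E\,g(\varepsilon_0/s+x)-\mathbb E\,g(\varepsilon_0/s)\big|,$$

where the supremum is over $|x|\le1$ and all 1-Lipschitz functions $g:\mathbb R\to[-1,1]$. We use the following assumptions.

**(A.1)** $\mathbb E\varepsilon_0=0$, $\mathbb E\varepsilon_0^2=1$, and the $a_j$ are real with $0<\sum_ja_j^2<\infty$.

**(A.2)** $\liminf_{s\to0}\Delta(s)>0$.

Let $\mathcal H=\{\sum_tc_t\varepsilon_t:c\in\ell^2(\mathbb Z)\}$, a real Hilbert space with the $L^2$ norm $\|\cdot\|$. Let $P_t$ and $F_t$ be the closed linear spans of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t}$. We also need the larger closed subspaces

$$N_t^-=\{w\in\mathcal H:w\text{ is }\mathcal A_t\text{-measurable}\},\qquad N_t^+=\{w\in\mathcal H:w\text{ is }\mathcal B_t\text{-measurable}\}.$$

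Let $r(n)$ be the supremum of $|\mathbb E\,vw|$ over unit vectors $v\in P_0$ and $w\in F_n$. Define $R(n)\ge r(n)$ in the same way from $N_0^-$ and $N_n^+$.

### 3.2. Comments on the Conditions

Assumption (A.1) is the usual condition for convergence of the series in $L^2$. It allows long memory. Assumption (A.2) says that, at every small scale, some translation of that size can be detected at the same resolution. It fails when $\nu$ has a density, because translation is continuous in $L^1$.

Call a closed set $E\subset\mathbb R$ *porous* if there is $c\in(0,1)$ such that every interval of length $\ell\le1$ contains an open interval of length $c\ell$ disjoint from $E$. A single point is porous, and so is the middle-thirds Cantor set.

**Lemma 1.** *If $\nu(E)>0$ for a porous set $E$, then (A.2) holds. In particular, it holds whenever $\nu$ has an atom.*

Nothing is required of the rest of the law.

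### 3.3. Strong Mixing Forces a Rational Filter

**Theorem 1.** *Assume (A.1) and (A.2). If $X$ is strongly mixing, then $X$ is an ARMA process.*

The proof rests on three lemmas.

**Lemma 2.** *Assume (A.1). If $X$ is strongly mixing, then $R(n)\to0$.*

**Lemma 3.** *Assume (A.1) and that $X$ is strongly mixing. Let $w_k\in\mathcal H$ be unit vectors orthogonal to $N_0^-$. Then there are a subsequence and an $\mathcal A_0$-measurable random probability measure $\kappa$ on $\mathbb R$ such that, along the subsequence,*

$$\mathbb E[h(w_k)\mid\mathcal A_0]\longrightarrow\kappa(h):=\int h\,d\kappa\quad\text{in }L^1$$

*for every bounded Lipschitz function $h$. With positive probability, $\kappa$ is not a point mass.*

**Lemma 4.** *Assume (A.1), (A.2), and that $X$ is strongly mixing. Then there is $k\ge1$ such that $\varepsilon_t\in N^-_{t+k}\cap N^+_{t-k}$ for all $t$.*

### 3.4. Purely Atomic Innovations

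For discrete noise, the phenomenon found in [6] occurs for every infinite filter, and in its strongest form.

**Theorem 2.** *Assume (A.1) and that $\nu$ is purely atomic. If infinitely many $a_j$ are nonzero, then*

$$\alpha(n)=\frac14\qquad\text{for every }n\ge1 .$$

*Consequently, $X$ is strongly mixing if and only if it is a finite moving average.*

The proof is independent of Theorem 1 and uses the next two lemmas.

**Lemma 5.** *Assume (A.1). If $r(n)=1$ for all $n$, then $\alpha(n)=1/4$ for all $n$.*

**Lemma 6.** *Let $p$ be $\mathcal A_0$-measurable and $f$ be $\mathcal B_n$-measurable. If the law of $f$ has no atom and the law of $p+f$ is purely atomic, then $\alpha(n)=1/4$.*

### 3.5. The Converse and the Classification

Part (i) below adapts classical results for causal models [12,14,15] to two-sided filters. Part (ii), in the spirit of [10,12], shows that Theorem 1 fails for every law with a density.

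**Theorem 3.** *Let $\nu$ have mean zero and variance one.*

*(i) If $\nu$ has a nonzero absolutely continuous part, then every rational square-summable filter gives an absolutely regular process.*

*(ii) If $\nu$ is absolutely continuous, then some nonrational square-summable filter gives an absolutely regular process.*

Lemma 1 and Theorems 1–3 combine as follows.

**Corollary 1.** *Under (A.1), the filters for which $X$ is strongly mixing are as follows.*

| Innovation law | Strongly mixing filters |
|---|---|
| Purely atomic | Exactly the finitely supported filters |
| With an atom and a nonzero absolutely continuous part | Exactly the rational filters |
| Absolutely continuous | All rational filters and some others |

*In the first two cases, strong mixing is equivalent to absolute regularity. In the second case, the atom may be replaced by (A.2).*

### 3.6. Application to Functional Data

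**Corollary 2.** *Let $\nu$ have mean zero and variance one and satisfy (A.2). Let the $a_j$ belong to a separable real Hilbert space, with $\sum_j\|a_j\|^2<\infty$. If $X_t=\sum_ja_j\varepsilon_{t-j}$ is strongly mixing, then the $a_j$ span a finite-dimensional space.*

Thus every such process that is truly infinite-dimensional is ergodic without being strongly mixing.

## 4. Examples

**Example 1 (Shocks switched off at random).** Let $\varepsilon_t=\varrho_tG_t/\sqrt q$, where the $G_t$ are standard normal, the $\varrho_t$ are Bernoulli$(q)$, and all are independent. Take $a(z)=e^z$, or the damped Gegenbauer filter

$$a(z)=(1-2v\tau z+\tau^2z^2)^{-d},\qquad |v|<1,\quad 0<\tau<1,\quad 0<d<1/2 .$$

The coefficients decay at least geometrically. For $q=1$, the process is Gaussian with a continuous positive spectral density, so it is strongly mixing [7]. For every $q\in(0,1)$, it is not strongly mixing, because neither filter is rational.

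**Example 2 (Discrete ARMA models).** Take the symmetric signs or the uniform digits used in Remark 2 of [4]. By Theorem 2, a stationary ARMA process driven by either noise has $\alpha(n)\equiv1/4$ unless it reduces to a finite moving average. This settles the stationary case of Remark 3 of [4] for these noises.

**Example 3 (Conditional small ball probabilities).** Assumption (H.2) of [4] requires the conditional probability of $\{|X_i-x|\le u\}$, given the past, to be comparable to a positive deterministic function of $u$. The two discrete autoregressions in Remark 2 of [4] do not satisfy it, since their conditional laws are finitely supported while their marginal laws have no atom. Theorem 1 supplies a non-mixing process that does.

Let

$$\nu=\tfrac12\delta_3+\tfrac12\,\mathrm{Unif}[-2,2],\qquad a(z)=e^{z/7}.$$

Standardizing $\nu$ changes $X$ only by an affine map, so $X$ is not strongly mixing. On the other hand, $X_i-\varepsilon_i$ is a function of the earlier innovations, and $|X_i-\varepsilon_i|\le3(e^{1/7}-1)<1/2$. Hence

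$$\mathbb P\big(|X_i-x|\le u\mid\varepsilon_s,\ s<i\big)=u/4\qquad\text{for }|x|\le1,\ 0<u\le1/2 .$$

For larger $u$, this probability lies in $[1/8,1]$. If the responses have errors independent of $X$, then (H.1) and (H.2) of [4] hold on $[-1,1]$ with $\varphi_i(u)=\varphi(u)=u/(1+u)$.

## 5. Concluding Remarks

For finite-variance innovations with an atom, a strong mixing assumption on a linear process is a parametric assumption: it confines the process to the ARMA family. This gives a broad reason to work under ergodicity, even for filters with very short memory.

Several cases are not covered here. For singular laws that satisfy (A.2) and are not purely atomic, we prove only that rationality is necessary. We do not know whether Theorem 1 extends to every law with a nonzero singular part. Finally, the proofs use the geometry of $L^2$ and do not address innovations with infinite variance.

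## Appendix A

We start with two preliminary lemmas, both under (A.1).

**Lemma A1.** *As $M\to\infty$,*

$$\tau(M):=\sup\{\|(|w|-M)_+\|:w\in\mathcal H,\ \|w\|\le1\}\longrightarrow0 .$$

*In particular, the squares of the unit vectors of $\mathcal H$ are uniformly integrable.*

**Proof.** Given $\eta>0$, truncate and center to write $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$. Here $\varepsilon'_t$ is bounded and centered with variance at most one, and $\|\varepsilon_t''\|\le\eta$. The corresponding decomposition $w=w'+w''$ satisfies $\|w''\|\le\eta$ and $\mathbb E(w')^4\le C_\eta:=3+\mathbb E(\varepsilon_0')^4$. The function $(|x|-M)_+$ is 1-Lipschitz and at most $x^2/M$. Hence $\tau(M)\le\eta+C_\eta^{1/2}/M$. □

**Lemma A2.** *If $r(n)<1$, then the $X_t$ span a dense subspace of $\mathcal H$. Moreover, $P_0+F_n$ is a closed direct sum of finite codimension, and its projections onto the two summands are continuous.*

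**Proof.** If $a(z)$ vanished on a set of positive measure, Theorem A2 would give $X_1\in P_0$. Then $X_n\in P_0$ by stationarity, and $r(n)=1$. So $a(z)\ne0$ almost everywhere.

If $\sum_t c_t\varepsilon_t$ is orthogonal to every $X_s$, then all Fourier coefficients of the integrable function $a(z)\sum_tc_tz^t$ vanish, so $c=0$. This proves density.

For $p\in P_0$ and $f\in F_n$,

$$\|p+f\|^2\ge(1-r(n))(\|p\|^2+\|f\|^2).$$

The sum is therefore closed and direct, with continuous projections. Adding $X_1,\dots,X_{n-1}$ to it gives a closed dense subspace, which is $\mathcal H$. □

**Proof of Lemma 1.** Let $s\le1$, $\eta=c/4$ and $g(y)=(\eta-\operatorname{dist}(y,E/s))_+$. Then $\mathbb Eg(\varepsilon_0/s)\ge\eta\,\nu(E)$.

By porosity, every unit interval contains an interval of length $c/2$ on which $g=0$. Thus $\int_0^1g(y+x)\,dx\le\eta(1-c/2)$. This integral vanishes if $\operatorname{dist}(y,E/s)>2$. Averaging over $x\in[0,1]$ gives

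$$\Delta(s)\ge\eta\,\nu(E)-\eta(1-c/2)\,\mathbb P(\operatorname{dist}(\varepsilon_0,E)\le2s).$$

The right side tends to $c^2\nu(E)/8$ as $s\to0$. □

**Proof of Lemma 2.** Clip the unit vectors $v\in N_0^-$ and $w\in N_n^+$ at $\pm M$. Each changes by at most $\tau(M)$ in $L^2$, so Theorem A1 gives

$$R(n)\le4M^2\alpha(n)+2\tau(M).$$

Let $n\to\infty$ and then $M\to\infty$. □

**Proof of Lemma 3.** Pass to a subsequence along which $w_k$ converges weakly in $\mathcal H$ to some $w$, and $Z_k=w_k-w$ converges in distribution to a law $\lambda$. Both $w$ and $Z_k$ are orthogonal to $N_0^-$, and $\|Z_k\|\le2$. Let $\pi$ be the conditional law of $w$ given $\mathcal A_0$, and set $\kappa=\pi*\lambda$.

*Step 1: $Z_k$ is close to the distant future.* Take $n$ with $r(n)\le1/2$, which is possible by Lemma 2. By Lemma A2, we can write

$$Z_k=p_k+f_k+e_k,\qquad p_k\in P_0,\quad f_k\in F_n,\quad e_k\perp P_0+F_n .$$

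Since $Z_k\to0$ weakly and $e_k$ is its projection on a fixed finite-dimensional space, $\|e_k\|\to0$. From $Z_k\perp p_k$ we get $\|p_k\|^2=-\mathbb E\,p_kf_k$. Hence

$$\|p_k\|\le r(n)\|f_k\|\le r(n)(2+\|p_k\|),$$

and therefore

$$\limsup_k\|Z_k-f_k\|\le4r(n).\tag{A1}$$

*Step 2: convergence.* We may assume that $h$ is 1-Lipschitz and $|h|\le1$. Put $\bar h(x)=\int h(x+z)\lambda(dz)$ and $h_k(x)=\mathbb Eh(x+f_k)$.

Fix $\eta>0$. By Lemma A2, $w$ is a function of the process $X$. So there are $m\ge0$ and an $\mathcal A_m$-measurable variable $\tilde w$, taking a finite number $J$ of values, with $\mathbb E|w-\tilde w|\le\eta$. Take $n>m$ in Step 1. Applying Theorem A1 for each value of $\tilde w$ gives

$$\mathbb E\big|\mathbb E[h(\tilde w+f_k)\mid\mathcal A_m]-h_k(\tilde w)\big|\le4J\alpha(n-m).$$

By (A1), $\limsup_k|h_k(x)-\bar h(x)|\le4r(n)$ for each $x$. Using (A1) once more, we obtain

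$$\limsup_k\mathbb E\big|\mathbb E[h(w_k)\mid\mathcal A_m]-\bar h(w)\big|\le2\eta+8r(n)+4J\alpha(n-m).$$

Condition on $\mathcal A_0\subset\mathcal A_m$ and note that $\mathbb E[\bar h(w)\mid\mathcal A_0]=\kappa(h)$. Letting $n\to\infty$ and then $\eta\to0$ proves the convergence.

*Step 3: nondegeneracy.* Suppose that $\kappa$ is almost surely a point mass. Then so are $\pi$ and $\lambda$. The first fact gives $w\in N_0^-$, so $w=0$. Then $Z_k=w_k$, and $\lambda$ has variance one by Lemma A1. This is a contradiction. □

**Proof of Lemma 4.** Let $s_k=\operatorname{dist}(\varepsilon_{-k},N_0^-)$. By Lemmas 2 and A2,

$$s_k\le\operatorname{dist}(\varepsilon_{-k},P_0)=\operatorname{dist}(\varepsilon_0,P_k)\longrightarrow0 .$$

Suppose that $s_k>0$ for all $k\ge1$. Write

$$\varepsilon_{-k}=Y_k+s_kw_k,\qquad Y_k\in N_0^-,\quad w_k\perp N_0^-,\quad\|w_k\|=1,$$

and pass to the subsequence given by Lemma 3. Choose $\ell$ such that, with positive probability, the support of $\kappa$ contains two distinct points at distance at most $\ell$. Fix $0<\delta<\liminf_{s\to0}\Delta(s)$ and $L>\ell/\delta$.

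*Step 1: test functions.* For large $k$ we have $\Delta(Ls_k)>\delta$. Let $g_k$ be a function witnessing this inequality, and put

$$G_k(x)=g_k(x/L),\qquad H_k(x)=\mathbb E\,G_k(\varepsilon_0/s_k-x).$$

The functions $H_k$ are bounded by one and $(1/L)$-Lipschitz, and their oscillation on $[-L,L]$ exceeds $\delta$. Along a further subsequence, they converge locally uniformly to a $(1/L)$-Lipschitz function $H$ with oscillation at least $\delta$.

Fix $y\in\mathbb Q$, put $H^y=H(\cdot+y)$, and define

$$T_k=G_k(Y_k/s_k-y)=G_k(\varepsilon_{-k}/s_k-w_k-y).$$

The first expression shows that $T_k$ is $\mathcal A_0$-measurable.

*Step 2: a limit formula.* We claim that, for bounded $\mathcal A_0$-measurable $\xi$ and bounded Lipschitz $h$,

$$\mathbb E[\xi\,T_k\,h(w_k)]\longrightarrow\mathbb E[\xi\,\kappa(H^yh)].\tag{A2}$$

The coefficient of $\varepsilon_{-k}$ in $w_k$ is $\mathbb E\,w_k\varepsilon_{-k}=s_k$. Put

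$$w_k^\circ=w_k-s_k\varepsilon_{-k},\qquad\xi_k=\mathbb E[\xi\mid\varepsilon_t,\ |t|<k].$$

The pair $(\xi_k,w_k^\circ)$ is independent of $\varepsilon_{-k}$. Also, $\|w_k-w_k^\circ\|=s_k\to0$ and $\|\xi-\xi_k\|\to0$.

Use the second expression for $T_k$, replace $(\xi,w_k)$ by $(\xi_k,w_k^\circ)$, integrate out $\varepsilon_{-k}$, and replace back. Since the Lipschitz constants are bounded uniformly in $k$, this gives

$$\mathbb E[\xi\,T_k\,h(w_k)]=\mathbb E[\xi\,H_k(w_k+y)\,h(w_k)]+o(1).$$

The $w_k$ are tight, so $H_k$ can be replaced by $H$. Lemma 3, applied to $H^yh$, now yields (A2).

*Step 3: contradiction.* Since $T_k$ is bounded and $\mathcal A_0$-measurable, Lemma 3 also gives

$$\mathbb E[T_kH^y(w_k)]=\mathbb E[T_k\,\kappa(H^y)]+o(1).$$

Apply (A2) to the left side with $(\xi,h)=(1,H^y)$, and to the right side with $(\xi,h)=(\kappa(H^y),1)$. We find

$$\mathbb E\big[\kappa((H^y)^2)-\kappa(H^y)^2\big]=0 .$$

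So, almost surely, $H^y$ is constant on the support of $\kappa$ for every rational $y$.

Choose such a realization whose support contains points $x,x'$ with $0<|x-x'|\le\ell$. Then $H(x+y)=H(x'+y)$ for all rational $y$, and hence for all real $y$. Thus $H$ has a period in $(0,\ell]$, and its oscillation is at most $\ell/L<\delta$. This contradicts Step 1.

Therefore $s_k=0$ for some $k$. By stationarity, $\varepsilon_t\in N^-_{t+k}$ for all $t$. The reversed process $(X_{-t})$ satisfies the same assumptions, which gives $\varepsilon_t\in N^+_{t-k}$ after enlarging $k$. □

**Proof of Theorem 1.** Take $k$ from Lemma 4. By Lemma 2, there is $n$ with $R(n)<1$, so that $N_0^-\cap N_n^+=\{0\}$. For $t\le0$, put

$$X_t^*=\sum_{s>-k}a_{t-s}\varepsilon_s .$$

Since $\varepsilon_s\in N_0^-$ for $s\le-k$, we have $X_t^*\in N_0^-$.

Suppose that a linear combination of the $X_t^*$ has zero coefficients at the indices $-k<s<n+k$. Then it also belongs to $N_n^+$, by Lemma 4, and so it is zero. The $X_t^*$ therefore span a space of dimension at most $n+2k-1$.

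Hence there is a nonzero polynomial $C(z)=\sum_ic_iz^i$ with $\sum_ic_iX^*_{-i}=0$. This says that $\sum_ic_ia_{j-i}=0$ for all $j<k$. In other words, the Fourier support of $C(z)a(z)$ is bounded below.

By time reversal, there is a nonzero polynomial $\tilde C$ such that the Fourier support of $\tilde C(1/z)a(z)$ is bounded above. The polynomial

$$\Phi(z)=z^{\deg\tilde C}\,\tilde C(1/z)\,C(z)$$

then satisfies Definition 1. □

**Proof of Lemma 5.** By stationarity, there are unit vectors $p_k\in P_{-k}$ and $f_k\in F_k$ with $\|p_k-f_k\|\to0$. Along a subsequence, both converge weakly to some $f$ in the shift-invariant space $\bigcap_k(P_{-k}\cap F_k)$. If $f\ne0$, replace both $p_k$ and $f_k$ by $B^kf/\|f\|$. In either case, we may assume that $f_k\to0$ weakly.

Fix $n$ and $K$. By weak convergence, we can choose $n\le k_1<\dots<k_K$ and unit vectors $g_1,\dots,g_K\in\mathcal H$, involving disjoint finite sets of innovations, such that

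$$\|p_{k_i}-g_i\|\le1/K,\qquad\|f_{k_i}-g_i\|\le1/K .$$

The unit vector $g=K^{-1/2}\sum_ig_i$ has coefficients bounded by $K^{-1/2}$. By the Lindeberg theorem, it converges in distribution to $N(0,1)$ as $K\to\infty$.

The vectors $K^{-1/2}\sum_ip_{k_i}\in P_0$ and $K^{-1/2}\sum_if_{k_i}\in F_n$ are within $K^{-1/2}$ of $g$. The events that they are positive thus have probabilities tending to $1/2$, and the probability of their symmetric difference tends to zero. Hence $\alpha(n)=1/4$. □

**Proof of Lemma 6.** By Theorem A4(ii), the set of $u$ with $\mathbb E\cos(u(p+f))>1-1/k$ has positive lower density. By Theorem A4(i), the set of $u$ with

$$\max_{1\le m\le k}|\mathbb Ee^{imuf}|<1/k$$

has density one. Choose $u_k$ in both sets.

Then $u_kf$ modulo $2\pi$ converges in distribution to the uniform law, and $e^{iu_k(p+f)}\to1$ in probability. The events $\{\cos u_kp>0\}\in\mathcal A_0$ and $\{\cos u_kf>0\}\in\mathcal B_n$ therefore have probabilities tending to $1/2$, and the probability of their symmetric difference tends to zero. □

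**Proof of Theorem 2.** Suppose that $\alpha(n)<1/4$ for some $n$. By Lemma 5, we may enlarge $n$ so that also $r(n)<1$. We show that $a$ is finitely supported.

Let $D$ be the space of finite linear combinations of the innovations, and let $V=P_0+F_n$. By Lemma A2, $V$ has a finite-dimensional complement. Since $D$ is dense, this complement can be chosen inside $D$. Projecting onto $V$ along it shows that $D\cap V$ is dense in $V$.

Let $p+f\in D\cap V$, with $p\in P_0$ and $f\in F_n$. The law of $p+f$ is purely atomic. If $f\notin D$, then its law has no atom by Theorem A3, and Lemma 6 contradicts $\alpha(n)<1/4$. So $f\in D$, and hence $p\in D$. By continuity of the projections,

$$D\cap P_0\text{ is dense in }P_0,\qquad D\cap F_n\text{ is dense in }F_n .\tag{A3}$$

Each nonzero element of $D$ has the form $Q(B)\varepsilon_t$, where $Q$ is a polynomial with $Q(0)\ne0$. Call $t$ its last index. Fix one such element in $P_0$, and let $Q'(B)\varepsilon_{t'}\in P_0$ be another, with $t'>t$. Since $Q'(0)\ne0$, there are polynomials $A,A'$ with

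$$A(z)z^{t'-t}+A'(z)Q'(z)=1 .$$

As $BP_0\subset P_0$, it follows that

$$Q(B)\varepsilon_{t'}=A(B)Q(B)\varepsilon_t+A'(B)Q(B)Q'(B)\varepsilon_{t'}\in P_0 .$$

If $t'$ could be arbitrarily large, $P_0$ would contain every $Q(B)\varepsilon_s$. These span a dense subspace of $\mathcal H$, by the argument of Lemma A2. This contradicts $r(n)<1$.

The last indices in $D\cap P_0$ are therefore bounded by some $m$. By (A3), $X_0$ involves no $\varepsilon_s$ with $s>m$, so $a_j=0$ for $j<-m$. The same argument in $F_n$, with time reversed, gives $a_j=0$ for all large $j$.

Conversely, a finite moving average has $\alpha(n)=0$ for large $n$. □

**Proof of Theorem 3.** In both parts, we show that the joint law of the past and the future is within $o(1)$ of some product law in total variation. This suffices, since $\beta(n)$ is at most three times that distance.

(i) For $s\ge1$, consider the square-summable sequences $u_s=(a_{-t-s})_{t\ge0}$ and $v_s=(a_{t+s})_{t\ge0}$. By rationality, each family spans a finite-dimensional space. Choose $c$ so large that

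$$E^-=\operatorname{span}\{u_s:s>c\},\qquad E^+=\operatorname{span}\{v_s:s>c\}$$

no longer decrease with $c$. Let $d^\pm=\dim E^\pm$.

The left shift sends $u_s$ to $u_{s+1}$ and maps $E^-$ onto itself, hence bijectively. So any $d^-$ consecutive vectors $u_s$ with $s>c$ form a basis of $E^-$. The powers of the shift tend to zero on $E^-$, so $u_s$ decays geometrically. The same statements hold for $v_s$.

The past $(X_t)_{t\le0}$ is a function of $(\varepsilon_s)_{s\le c}$ and $S^-$, and the future $(X_t)_{t\ge n}$ is a function of $(\varepsilon_s)_{s\ge n-c}$ and $S^+$, where

$$S^-=\sum_{s>c}u_s\varepsilon_s,\qquad S^+=\sum_{s>c}v_s\varepsilon_{n-s}.$$

Let $\tilde S^\pm$ be the same sums restricted to $s<n/2$. Replacing $S=(S^-,S^+)$ by $\tilde S=(\tilde S^-,\tilde S^+)$ makes the past and the future independent, and $S-\tilde S\to0$ in $L^2$.

Write $\nu=q\nu_1+(1-q)\nu_2$, where $q>0$ and $\nu_1$ has a density. Generate each innovation by first drawing its label, 1 or 2. Fix $K$ and let $n>2K$. Outside an event of probability $\eta_K$, with $\eta_K\to0$, there is a run of $d^-$ labels 1 in $(c,K]$ and a run of $d^+$ labels 1 in $[n-K,n-c)$. Let $\zeta$ collect the innovations in the first such run of each block.

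Condition on the labels and on all other innovations. Then $\zeta$ has a fixed density, and

$$\tilde S=T\zeta+b,\qquad S=T_n\zeta+b+b_n .$$

Here $b$ and $b_n$ depend only on the conditioning variables, and $T$ is one of finitely many isomorphisms onto $E^-\times E^+$. Moreover, $T_n-T\to0$ uniformly, and $b_n=S-\tilde S-(T_n-T)\zeta\to0$ in probability.

Invertible affine maps act continuously on densities in $L^1$. So the conditional laws of $S$ and $\tilde S$ have total variation distance tending to zero in probability. It follows that $\limsup_n\beta(n)\le3\eta_K$. Now let $K\to\infty$.

(ii) Let $\omega(x)$ be the total variation distance between $\nu$ and its translate by $x$. It is bounded and tends to zero at the origin. Hence

$$\bar\omega(y):=\sup\{\mathbb E\,\omega(Z):\|Z\|\le y\}\longrightarrow0\qquad(y\to0).$$

Choose $0<b_j\le2^{-j-1}/j!$, for $j\ge1$, decreasing so fast that

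$$\sum_{i\ge1}\bar\omega\Big(2\sum_{j\ge i}b_j\Big)<\infty .$$

The function $b(z)=\sum_jb_jz^j$ is entire and not a polynomial. Thus $a=1/(1-b)$ is not rational, and $\sum_j|a_j|\le2$.

Put $X_t^\circ=\sum_{s=1}^ta_{t-s}\varepsilon_s$, with $X^\circ_t=0$ for $t\le0$. This process is independent of $\mathcal A_0$. For $t\ge1$, both $X$ and $X^\circ$ solve

$$x_t=\varepsilon_t+\sum_{j\ge1}b_jx_{t-j}.$$

The difference $\delta_t=X_t-X^\circ_t$ satisfies $\|\delta_t\|\le2$, and $\|\delta_t\|\to0$ as $t\to\infty$.

Condition on $(\varepsilon_s)_{s\le m}$ and couple the two processes maximally at each later step. They fail to agree at some time after $m$ with probability at most

$$\sum_{i\ge1}\mathbb E\,\omega\Big(\sum_{j\ge i}b_j\delta_{m+i-j}\Big).$$

This tends to zero as $m\to\infty$, by dominated convergence. □

**Proof of Corollary 2.** For each vector $y$, the scalar process $\langle y,X_t\rangle$ is strongly mixing. By Theorem 1, its filter is rational or zero. So both Hankel matrices

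$$\Gamma^\pm(y)=\big(\langle y,a_{\pm(i+j)}\rangle\big)_{i,j\ge0}$$

have finite rank.

The sets of $y$ for which both ranks are at most $m$ are closed and cover the space. By Baire's theorem, one of them has an interior point. The minors of order $m+1$ are polynomials in $y$, so they vanish identically.

Suppose that $\operatorname{span}\{a_j:j\ge0\}$ has dimension greater than $m$. Choose a nonzero $y$ in it that is orthogonal to $a_0,\dots,a_{m-1}$. The first index $l\ge0$ with $\langle y,a_l\rangle\ne0$ satisfies $l\ge m$. The leading block of $\Gamma^+(y)$ of order $l+1$ is then anti-triangular with nonzero anti-diagonal, so the rank exceeds $m$. This is a contradiction. The negative indices are treated in the same way. □

## Appendix B

We state the classical results used above.

**Theorem A1** (Ibragimov; see [18]). *Let $n>m$. If $\xi$ is $\mathcal A_m$-measurable, $\zeta$ is $\mathcal B_n$-measurable, and both are real and bounded, then*

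$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(n-m)\|\xi\|_\infty\|\zeta\|_\infty .$$

*In particular, $\mathbb E|\mathbb E[\zeta\mid\mathcal A_m]-\mathbb E\zeta|\le4\alpha(n-m)\|\zeta\|_\infty$.*

**Theorem A2** (Szegő–Kolmogorov; see [19]). *A centered weakly stationary sequence with spectral density $f$ satisfies $X_1\in P_0$ if and only if $\int_{-\pi}^{\pi}\log f=-\infty$.*

**Theorem A3** (Lévy [20]). *Let $\sum_jZ_j$ be an almost surely convergent series of independent random variables. If $\prod_j\sup_x\mathbb P(Z_j=x)=0$, then the law of the sum has no atom.*

**Theorem A4** (Wiener and Bohr; see [21]). *Let $Z$ be a real random variable.*

*(i) If its law has no atom, then $(2T)^{-1}\int_{-T}^T|\mathbb Ee^{iuZ}|^2du\to0$ as $T\to\infty$.*

*(ii) If its law is purely atomic, then $u\mapsto\mathbb E\cos uZ$ is uniformly continuous and almost periodic. In particular, for each $\eta>0$, the set $\{u:\mathbb E\cos uZ>1-\eta\}$ has positive lower density.*
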